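# A Short Proof of the Performance Decomposition for Heuristic-Guided Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Cheng, Kolobov, and Swaminathan on heuristic-guided reinforcement learning. The theorem splits a policy's suboptimality into a regret and a bias, and says that neither changes when a constant is added to the heuristic. We observe that the two terms weight future states identically, so the optimal value of the reshaped problem cancels between them. What remains is one Bellman equation, summed once over time. The proof uses no auxiliary lemma and covers general state spaces and unbounded heuristics. The performance difference lemmas behind the original proof follow as consequences.

## 1 Introduction

Reinforcement learning (RL) becomes harder as the horizon grows, and a guess of long-term value can let an agent plan over fewer steps. Heuristic-Guided RL (HuRL), due to Cheng, Kolobov, and Swaminathan [1], turns this idea into a reduction. It takes a Markov decision process (MDP) $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$, a heuristic $h:\mathcal S\to\mathbb R$, and a coefficient $\lambda\in[0,1]$. It then trains the agent in an MDP $\widetilde{\mathcal M}$ with the same dynamics but with reward and discount

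$$
\widetilde r(s,a):=r(s,a)+(1-\lambda)\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[h(s')],
\qquad
\widetilde\gamma:=\lambda\gamma. \tag{1}
$$

The reduction is justified by an exact decomposition [1, Theorem 4.1]. The suboptimality of a policy $\pi$ in $\mathcal M$ is a *regret*, from solving $\widetilde{\mathcal M}$ imperfectly, plus a *bias*, from having changed the problem. The original proof derives this from a general performance difference lemma, which in turn rests on three other lemmas.

In this paper, we show that all four lemmas can be dropped. Let $d_t$ be the state distribution of $\pi$ at time $t$, write $g(d)$ for the mean of $g$ under $d$, and set

$$
K(g):=(1-\lambda)\sum_{t\ge1}\gamma^t g(d_t). \tag{2}
$$

With tildes marking values in $\widetilde{\mathcal M}$, the decomposition is the sum of three equations:

$$
\mathrm{Bias}=(V^*-\widetilde V^*)(d_0)+K(h-\widetilde V^*), \tag{3a}
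$$

$$
\mathrm{Regret}=(\widetilde V^*-\widetilde V^\pi)(d_0)+K(\widetilde V^*-\widetilde V^\pi), \tag{3b}
$$

$$
V^\pi(d_0)=\widetilde V^\pi(d_0)+K(\widetilde V^\pi-h). \tag{3c}
$$

The first two restate the definitions of bias and regret. The third is a known consequence of the Bellman equation (see Section 5), and we prove it in two lines. On the right, the arguments of $K$ add to zero and the other terms add to $V^*(d_0)$. Appendix A.1 gives the complete proof.

## 2 Preliminaries

### 2.1 Notation

We work in the setting of [1]. The state and action spaces may be discrete or continuous, rewards lie in $[0,1]$, and $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution over actions to each state. Its value is

$$
V^\pi(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],
$$

and $V^*$ is the optimal value. The functions $\widetilde V^\pi$ and $\widetilde V^*$ are defined in the same way from $\widetilde r$ and $\widetilde\gamma$.

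We fix an initial distribution $d_0$. An expectation without a subscript refers to the trajectory of $\pi$, started from $d_0$ unless stated otherwise, and $d_t$ is the law of $s_t$. The average state distribution is

$$
d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t d_t .
$$

We write $s,a\sim d^\pi$ for $s\sim d^\pi$ and $a\sim\pi(\cdot|s)$, and we abbreviate $\mathbb E_{s'\sim P(\cdot|s,a)}$ to $\mathbb E_{s'|s,a}$.

### 2.2 Setup: General Heuristics

We do not require $h$ to be bounded. We assume only what is implicit in [1]: the expectations in each statement, including those defining $\widetilde r$ and the value functions, exist and are finite. A term with coefficient zero is omitted. These conditions hold automatically in a finite MDP and, given measurability, whenever $h$ is bounded.

## 3 Heuristic Guidance as Cutting a Trajectory

This section explains where $K$ comes from. It is intuition only, and the proofs do not use it.

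### 3.1 One Long Episode as Many Short Ones

Run $\pi$ in $\mathcal M$. After each transition, stop with probability $1-\gamma$. If the run continues, mark a *cut* at the new state with probability $1-\lambda$. A cut then occurs at time $t\ge1$ with probability $(1-\lambda)\gamma^t$, so $K(g)$ is the expected sum of $g$ over the cut states.

The cuts divide the run into pieces. At each step, the current piece continues with probability $\lambda\gamma$ and ends in a cut with probability $(1-\lambda)\gamma$. If a piece that ends in a cut at $s'$ is paid a bonus $h(s')$, then every piece is an episode of $\widetilde{\mathcal M}$.

In this picture, (3b) says that the regret is the expected total suboptimality of the short episodes. Equation (3c) says that the reward of the long episode is the total payoff of the short ones, less the bonuses.

### 3.2 A Toy Example

Take two states and $\gamma=\lambda=\frac12$. The agent starts in state 1, where it can *stay* or *move* to state 2, both for reward 0. State 2 is absorbing and pays 1 per step, so $V^*(1)=1$. Choose the misleading heuristic $h(1)=3$, $h(2)=0$, which gives $\widetilde V^*(1)=1$ and $\widetilde V^*(2)=\frac43$.

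| Policy | $K(g)$ | Bias (3a) | Regret (3b) | Return (3c) |
|---|---|---|---|---|
| stay | $g(1)/2$ | $0+1$ | $0+0$ | $1-1$ |
| move | $g(2)/2$ | $0-\frac23$ | $\frac23+0$ | $\frac13+\frac23$ |

In each row, the first summands add to $V^*(1)$ and the second summands add to zero.

## 4 Theoretical Analysis

We first state the decomposition and then two related results of [1] that the same argument yields. All proofs are in Appendix A.

### 4.1 Performance Decomposition

**Theorem 4.1** (Cheng, Kolobov, and Swaminathan [1]). *Let $\pi$ be a policy, $h:\mathcal S\to\mathbb R$ a heuristic, and $\lambda\in[0,1]$. Set*

$$
\begin{aligned}
\mathrm{Regret}(h,\lambda,\pi)&:=\lambda\big(\widetilde V^*(d_0)-\widetilde V^\pi(d_0)\big)+\frac{1-\lambda}{1-\gamma}\big(\widetilde V^*(d^\pi)-\widetilde V^\pi(d^\pi)\big),\\
\mathrm{Bias}(h,\lambda,\pi)&:=V^*(d_0)-\widetilde V^*(d_0)+\frac{\gamma(1-\lambda)}{1-\gamma}\,\mathbb E_{s,a\sim d^\pi}\mathbb E_{s'|s,a}\big[h(s')-\widetilde V^*(s')\big].
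\end{aligned}
$$

*Then*

$$
V^*(d_0)-V^\pi(d_0)=\mathrm{Regret}(h,\lambda,\pi)+\mathrm{Bias}(h,\lambda,\pi).
$$

*Moreover, each of the two terms is unchanged when $h$ is replaced by $h+b$, for any $b\in\mathbb R$.*

As written, the two terms appear to use different distributions. The regret mixes $d_0$ with $d^\pi$, while the bias looks one transition beyond $d^\pi$. Once $d^\pi$ is expanded, however, both give time $t\ge1$ the weight $(1-\lambda)\gamma^t$. This is why $\widetilde V^*$ cancels.

The claim about offsets requires no computation of the bias. An offset raises all values in $\widetilde{\mathcal M}$ equally, so it preserves the regret, and the sum of regret and bias does not depend on $h$.

### 4.2 Performance Difference Lemmas and Action Gaps

The cancellation does not use optimality. It therefore also proves the general performance difference lemma [1, Lemma A.1].

**Corollary 4.1.** *For every $V:\mathcal S\to\mathbb R$,*

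$$
\begin{aligned}
V(d_0)-V^\pi(d_0)={}&\lambda(V-\widetilde V^\pi)(d_0)+\frac{1-\lambda}{1-\gamma}(V-\widetilde V^\pi)(d^\pi)\\
&+\frac{\gamma(1-\lambda)}{1-\gamma}\,\mathbb E_{s,a\sim d^\pi}\mathbb E_{s'|s,a}[h(s')-V(s')].
\end{aligned}
$$

The choice $V=h$ gives the discounted form of the $\lambda$-weighted lemma of [2]. Setting also $\lambda=0$ gives the classical performance difference lemma [3, 4].

The summation behind (3c) also recovers the action-gap formula for the regret from [1, Section 4.2].

**Proposition 4.1.** *Let $\widetilde A^*(s,a):=\widetilde r(s,a)+\widetilde\gamma\,\mathbb E_{s'|s,a}[\widetilde V^*(s')]-\widetilde V^*(s)$. Then*

$$
\mathrm{Regret}(h,\lambda,\pi)=-\mathbb E\Big[\sum_{t\ge0}\gamma^t\widetilde A^*(s_t,a_t)\Big].
$$

## 5 Related Work

**The original proof.** The only earlier proof of Theorem 4.1 that we know is the one in [1]. It has four steps.

1. The classical performance difference lemma (Lemma B.1 there, quoted without proof) converts a value gap into Bellman residuals of $\widetilde V^*$ in $\mathcal M$.
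2. Lemma B.3 converts these into residuals in $\widetilde{\mathcal M}$.
3. Lemma B.6 converts those back into value gaps, using the Bellman equation of $\widetilde V^\pi$ and a second summation over time. This completes Lemma A.1.
4. A separate proposition computes the effect of an offset on each part of the bias.

Our proof of the theorem never forms a Bellman residual of $\widetilde V^*$, so the conversion to residuals and back disappears, as does the fourth step. Only the Bellman equation of $\widetilde V^\pi$ and one summation remain.

**Changing the discount.** Identity (3c) is not new. For $h=0$ it appears in Tang et al. [5, Section 4.1]. Nota [6, Lemma 1] proves the undiscounted episodic analogue, also for $h=0$, by solving the Bellman equation for the reward and summing. We use the same device. The reading of $\gamma$ as a survival probability in Section 3 is classical [7], and the reading of $\lambda$ as a continuation probability comes from $\lambda$-returns [8].

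**Blending heuristics.** Cheng, Kolobov, and Agarwal [2, Lemma 2] prove a finite-horizon counterpart of (3c), in a different form, by averaging multi-step performance difference identities. Lemma A.1 of [1] was introduced as a generalization of that result. Our cancellation shows that it is equivalent to its own special case $V=h$. Geng et al. [9, Theorem 1] use a transition-dependent version of (3c) to obtain a decomposition for offline RL. Their bias and regret differ from those above, and they quote the present decomposition from [1].

## 6 Discussion and Limitations

All statements in Section 4 are due to [1]. Our contribution is the proof: writing bias and regret through the single functional $K$ eliminates $\widetilde V^*$ at the outset, and the offset invariance of the bias then follows from the decomposition itself.

The argument shows that the decomposition is an identity about evaluating one policy. It does not bound either term. That still requires assumptions on the heuristic and the learner, such as those studied in [1].

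## A Proofs

### A.1 Proof of Theorem 4.1

Recall that $K(g)=(1-\lambda)\sum_{t\ge1}\gamma^t g(d_t)$. Since $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^td_t$, and one transition under $\pi$ carries $d_t$ to $d_{t+1}$, we have

$$
\frac{\gamma(1-\lambda)}{1-\gamma}\,\mathbb E_{s,a\sim d^\pi}\mathbb E_{s'|s,a}[g(s')]=K(g),
\qquad
\lambda g(d_0)+\frac{1-\lambda}{1-\gamma}\,g(d^\pi)=g(d_0)+K(g).
$$

The definitions of bias and regret therefore read

$$
\mathrm{Bias}=(V^*-\widetilde V^*)(d_0)+K(h-\widetilde V^*), \tag{3a}
$$

$$
\mathrm{Regret}=(\widetilde V^*-\widetilde V^\pi)(d_0)+K(\widetilde V^*-\widetilde V^\pi). \tag{3b}
$$

Average the Bellman equation $\widetilde V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\big[\widetilde r(s,a)+\lambda\gamma\,\mathbb E_{s'|s,a}\widetilde V^\pi(s')\big]$ over $s\sim d_t$, insert (1), and solve for the original reward:

$$
\mathbb E[r(s_t,a_t)]=\widetilde V^\pi(d_t)-\gamma\widetilde V^\pi(d_{t+1})+(1-\lambda)\gamma\,(\widetilde V^\pi-h)(d_{t+1}). \tag{4}
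$$

Multiply by $\gamma^t$ and sum over $t\ge0$. The first two terms on the right telescope, leaving

$$
V^\pi(d_0)=\widetilde V^\pi(d_0)+K(\widetilde V^\pi-h). \tag{3c}
$$

Since $K$ is linear, adding (3a), (3b), and (3c) gives $\mathrm{Bias}+\mathrm{Regret}+V^\pi(d_0)=V^*(d_0)$.

Replacing $h$ by $h+b$ adds a constant to $\widetilde r$, and hence one common constant to the values of all policies in $\widetilde{\mathcal M}$. So $\widetilde V^*-\widetilde V^\pi$ is unchanged, and with it the regret. Then $\mathrm{Bias}=V^*(d_0)-V^\pi(d_0)-\mathrm{Regret}$ is unchanged too. ∎

*Convergence.* For bounded $h$, every series above is dominated by a geometric one. For unbounded $h$, the convention of Section 2.2 suffices. If $(1-\lambda)\gamma=0$, then $h$ does not occur and all values are bounded. Otherwise, finiteness of the expectations in the theorem gives $\sum_{t\ge1}\gamma^t|g(d_t)|<\infty$ for $g=\widetilde V^\pi$, $\widetilde V^*$, and $h-\widetilde V^*$, and hence for their linear combinations. Here $g(d_{t+1})$ may be read as the iterated expectation $\mathbb E\big[\mathbb E_{s'|s_t,a_t}g(s')\big]$, as in the statement. Thus every series converges absolutely, and the telescoping remainder $\gamma^t\widetilde V^\pi(d_t)$ tends to zero.

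### A.2 Proof of Corollary 4.1

Equations (3a) and (3b) only rewrite definitions, so they remain true when $V^*$ and $\widetilde V^*$ are both replaced by $V$ throughout. Add them to (3c), which involves neither function. ∎

### A.3 Proof of Proposition 4.1

By the definition of $\widetilde A^*$, equation (4) holds with $\widetilde V^*$ in place of $\widetilde V^\pi$ and $r-\widetilde A^*$ in place of $r$. The same summation gives

$$
V^\pi(d_0)-\mathbb E\Big[\sum_{t\ge0}\gamma^t\widetilde A^*(s_t,a_t)\Big]=\widetilde V^*(d_0)+K(\widetilde V^*-h).
$$

Subtract (3c). By (3b), the resulting right-hand side is the regret. ∎
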